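# A One-Bit Lower Bound and Convergence Issues of Deterministic Posterior Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a posterior can be predicted by someone who knows the true parameter but not the data. For every dominated i.i.d. model, and every prior that gives no single distribution positive mass, we show that the Kullback–Leibler divergence from any such prediction to the posterior has limit superior at least $\log 2$, almost surely, at prior-almost every truth. No smoothness, moment or dimension condition is needed. The constant is attained, and we find the sharp constant for every $f$-divergence; for total variation it is $1/4$. Convergence in probability behaves differently. We construct models with polynomial contraction rates in which the expected divergence tends to zero uniformly over the truth. We then show that, off a prior null set, this requires alternatives whose log-likelihood ratio converges to a negative constant, which contiguity rules out.

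## 1 INTRODUCTION

Guarantees for a variational posterior are often proved by comparing the optimizer with a distribution that depends on the true parameter but not on the data; see Pati et al. [2018], Alquier and Ridgway [2020] and Zhang and Gao [2020]. Guha et al. [2020] use this device for small bandwidth Gaussian mixtures, comparing with a Gaussian centered at the truth. In their section 3.2 they compute that, in the normal location model, its Kullback–Leibler divergence to the posterior converges weakly to $\chi^2_d/2$. From this example they suggest that a deterministic approximator should not achieve vanishing divergence. We determine in what sense this is a general property of posteriors.

The closest earlier results require a description of the local likelihood. In regular models, the Bernstein–von Mises theorem shows that the posterior has a random center [van der Vaart, 1998]. Ibragimov and Has'minskii [1981] and Ghosal et al. [1995] obtain random limits in non-regular models whose likelihood ratio process converges, and Watanabe [2009] treats singular analytic models. Campbell [2024] proves Kullback–Leibler lower bounds for coreset posteriors through the log-likelihood gradient. Vanishing-error results, such as those of Wang and Blei [2019] and Katsevich and Rigollet [2024], concern approximations that use the data. We know of no earlier lower bound valid for all dominated models.

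Our first result holds in essentially the generality of the consistency theorem of Doob [1949]. Along almost every data sequence, the error of a deterministic approximator has limit superior at least one bit, and this is sharp. Our second result is that the error can nevertheless vanish in expectation, so the suggestion is true for almost sure convergence and false for convergence in probability. Our third result identifies a feature that every such counterexample must have.

## 2 BACKGROUND AND TARGET

Let $X_1,X_2,\dots$ be independent with law $P_\theta$, $\theta\in\Theta$, and let $\pi$ be a proper prior. We make two assumptions throughout.

*Assumption 1:* The sample space and $\Theta$ are standard Borel, and $P_\theta$ has a jointly measurable density $f(x;\theta)$ with respect to a fixed $\sigma$-finite measure.

*Assumption 2:* $\pi\{\theta:P_\theta=P\}=0$ for every distribution $P$.

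The model may be infinite-dimensional, discontinuous or non-identifiable. Write $\mathrm{pr}_{\theta_0}$ and $E_{\theta_0}$ for probability and expectation under the truth $\theta_0$. Set
$$L_n(\theta,\theta_0)=\sum_{i=1}^n\log\frac{f(X_i;\theta)}{f(X_i;\theta_0)},\qquad Z_n=\int e^{L_n(\theta,\theta_0)}\pi(d\theta),\qquad \pi_n(d\theta)=\frac{e^{L_n(\theta,\theta_0)}}{Z_n}\,\pi(d\theta).$$
On samples where Bayes' formula is undefined, put $\pi_n=\pi$. For $\pi$-almost every $\theta_0$ these samples have probability zero.

A *deterministic approximator* at $\theta_0$ is a non-random sequence $(q_n)$ of probability measures on $\Theta$. It may depend on $\theta_0$, the model and the prior. Our target is the behavior of $KL(q_n\|\pi_n)$. When $q_n$ lies in a variational family, this quantity is an upper bound on the variational minimum. Our results describe the limits of that bound. They do not bound the minimum from below, since the optimizer sees the data.

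Let $d_{TV}$ be half the $L_1$ distance, and let $\beta(\theta,\theta')=-\log\int\sqrt{f(x;\theta)f(x;\theta')}$. We use the standard inequalities
$$1-e^{-n\beta}\le d_{TV}(P_\theta^n,P_{\theta'}^n)\le\min\Big\{\sqrt{2n\beta},\ 1-\tfrac12e^{-2n\beta}\Big\}.\tag{1}$$

## 3 ALMOST SURE BEHAVIOR OF DETERMINISTIC APPROXIMATORS

### 3.1 Comparison of Divergences

Let $D(q\|p)$ be any $f$-divergence [Liese and Vajda, 2006]. For $a,b\in[0,1]$, write $D(a\|b)$ for its value at Bernoulli laws with means $a$ and $b$. This function is convex and lower semicontinuous on $[0,1]^2$. Define
$$r_D=\min_{0\le a\le1}\max\big\{D(a\|\tfrac12),\,D(a\|1)\big\}.\tag{2}$$
Thus $r_D$ is the radius of the smallest ball containing a fair coin and a two-headed coin. Direct calculation gives the following values.

| $D(q\Vert p)$ | minimizing $a$ | $r_D$ |
|---|---|---|
| $KL(q\Vert p)$ | $1$ | $\log 2$ |
| $KL(p\Vert q)$ | $4/5$ | $\log(5/4)$ |
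| $d_{TV}(q,p)$ | $3/4$ | $1/4$ |
| $1-\int\sqrt{dq\,dp}$ | $\cos^2(\pi/8)$ | $1-\cos(\pi/8)$ |

### 3.2 The One-Bit Lower Bound

**Theorem 1:** *Fix an $f$-divergence $D$. For $\pi$-almost every $\theta_0$, every deterministic approximator satisfies*
$$\limsup_{n\to\infty}D(q_n\|\pi_n)\ge r_D\qquad\mathrm{pr}_{\theta_0}\text{-a.s.}\tag{3}$$
*In particular, $\limsup KL(q_n\|\pi_n)\ge\log2$ and $\limsup d_{TV}(q_n,\pi_n)\ge1/4$.*

*If, in addition, there is a constant $C$ with $f(x;\theta)\le Cf(x;\theta')$ for all $x,\theta,\theta'$, then $\log 2$ can be replaced by $\infty$.*

**Theorem 2:** *There is an identifiable model on a countable sample space, with the uniform prior on $\Theta=[0,1)$, that has the following property. For every $D$ and every $\theta_0$, some deterministic approximator satisfies $D(q_n\|\pi_n)\le r_D$ for all large $n$, almost surely.*

*Remark 1:* The null set in theorem 1 does not depend on the approximator. It cannot be removed, since in the Bernoulli model the data are constant when $\theta_0=0$. Assumption 2 is needed because the posterior mass of a true atom tends to one. The result also fails without identical distribution: if $X_i$ is the $i$-th binary digit of $\theta$, the posterior is a function of the truth.

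*Remark 2:* Displays (5) and (6) of Guha et al. [2020] assert that the normal posterior merges almost surely with $N(\theta_0,\Sigma/n)$ in total variation and Hellinger distance. These displays need the center $\overline X_n$. With center $\theta_0$, the total variation distance converges weakly to $2\Phi(\chi_d/2)-1$, where $\Phi$ is the standard normal distribution function. By theorem 1, no choice of model or deterministic approximator gives such almost sure merging on a set of positive prior mass.

### 3.3 Sketch of Proof of Theorem 1

Given $r$ and $\eta>0$, let
$$\mathcal N(q)=\{p:\ d_{TV}(p,\tilde p)\le\eta\text{ and }D(q\|\tilde p)\le r\text{ for some probability measure }\tilde p\}.$$
Call $p$ and $p'$ *linked* if both belong to $\mathcal N(q)$ for some $q$. The constant $r_D$ enters only through the next statement.

**Lemma 1:** *If $r<r_D$, there is $\eta\in(0,1)$ such that, for linked $p,p'$ and every Borel set $A$,*
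$$p'(A)\ge1-\eta\quad\Longrightarrow\quad p(A)>1/2.$$

We also need a bound on the effect of a Bayesian update.

**Lemma 2:** *Let $p^{(m)}$ be the posterior obtained from a prior $p$ and $m$ observations from $P_{\theta_0}$. Then*
$$E_{\theta_0}d_{TV}(p^{(m)},p)\le E_{\theta_0}\int\big|e^{L_m(\theta,\theta_0)}-1\big|\,p(d\theta)\le2\int d_{TV}(P_\theta^m,P_{\theta_0}^m)\,p(d\theta).$$

Suppose that (3) fails on a set of positive prior mass, and let $A_n$ be the set of parameters whose predictions agree with the observed posterior. The truth eventually stays in $A_n$, so $\pi_n(A_n)\to1$. Now continue one long data sequence in two conditionally independent ways, obtaining sets $A_n$ and $A_n'$ that start out equal. Two sets of mass greater than $1/2$ must meet, so lemma 1 keeps $A_n\cap A_n'$ nonempty as we update one sequence at a time. The two posteriors therefore stay linked forever. This is impossible, because they concentrate at different points.

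## 4 CONVERGENCE IN PROBABILITY

### 4.1 An Asymptotically Deterministic Posterior

Theorem 1 allows the large errors to occur at rare, random times. This possibility is realized.

**Theorem 3:** *For every $\alpha>0$ there is an identifiable model on a countable sample space, with the uniform prior on $\Theta=[0,1)$, such that:*

1. *the laws $P_\theta$ have a common support, and their log-likelihood ratios have uniformly bounded second moments;*
2. *$E_{\theta_0}\pi_n\{|\theta-\theta_0|>n^{-\alpha}\}\to0$ for almost every $\theta_0$;*
3. *there are deterministic approximators $q_n^{\theta_0}$ with*
$$\sup_{\theta_0\in\Theta}E_{\theta_0}KL(q_n^{\theta_0}\|\pi_n)=O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big).\tag{4}$$

*Remark 3:* In this model,
$$E_{\theta_0}KL(q\|\pi_n)=KL(q\|\pi)+n\int KL(P_{\theta_0}\|P_\theta)\,q(d\theta)+E_{\theta_0}\log Z_n.$$
The minimizer is $q\propto e^{-nKL(P_{\theta_0}\|P_\theta)}\pi$, which therefore also satisfies (4). The prior average of the minimum is the slack in the upper bound of Haussler and Opper [1997] on the mutual information between parameter and sample. That slack tends to $d/2$ in the normal location model and to zero here.

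### 4.2 A Necessary Condition

*Definition:* The point $\theta_0$ has *silent alternatives* if there are $\theta_k\in\Theta$ and $n_k\to\infty$ such that $L_{n_k}(\theta_k,\theta_0)\to-1$ in $\mathrm{pr}_{\theta_0}$-probability.

Such alternatives lose likelihood without noise, because they predict events that do not occur.

**Theorem 4:** *For $\pi$-almost every $\theta_0$ the following holds. If a deterministic approximator satisfies $d_{TV}(q_n,\pi_n)\to0$ in $\mathrm{pr}_{\theta_0}$-probability, then $\theta_0$ has silent alternatives.*

**Corollary 1:** *Suppose that, for $\pi$-almost every $\theta_0$, the sequence $P_{\theta_n}^n$ is contiguous with respect to $P_{\theta_0}^n$ whenever $n\beta(\theta_n,\theta_0)$ is bounded. Then, for $\pi$-almost every $\theta_0$, no deterministic approximator makes $d_{TV}(q_n,\pi_n)$ or $KL(q_n\|\pi_n)$ tend to zero in probability.*

*Remark 4:* Corollary 1 covers all models with bounded likelihood ratios, and Gaussian shift models of finite or infinite dimension, under any prior satisfying assumption 2. Silent alternatives are not sufficient for an asymptotically deterministic posterior. The uniform model on $(0,\theta)$ has them, namely $\theta_n=\theta_0e^{1/n}$, but the left endpoint of its posterior fluctuates on the scale of the posterior itself.

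### 4.3 Sketch of Proof of Theorems 3 and 4

For theorem 3, we encode $\theta$ by independent digits that are rarely equal to one. A digit equal to one nearly switches off a Poisson signal. A true one is then learned from the absence of counts, at a predictable rate, while a true zero is already well predicted by the prior. The use of a sparse prior is related to all-or-nothing transitions [Reeves et al., 2019]. Here the transition itself is nearly deterministic.

For theorem 4, we use the standard exchangeability of the truth and a posterior draw, known as the Nishimori identity. It shows that an asymptotically deterministic posterior concentrates on $\{\beta=o(1/n)\}$ along a subsequence. In the absence of silent alternatives, the following lemma extends this to all sample sizes. The two-point method of Le Cam [1973] then shows that this can happen at only countably many truths.

**Lemma 3:** *Suppose that $\theta_0$ has no silent alternatives. For every $\epsilon>0$ there is $\kappa>0$ such that*
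$$\mathrm{pr}_{\theta_0}\big(|L_n(\theta,\theta_0)-c|\le\kappa\big)\le1-\kappa$$
*for all $c\in\mathbb R$ and all $n,\theta$ with $\epsilon/n<\beta(\theta,\theta_0)\le\kappa$.*

## 5 CONCLUDING REMARKS

Under assumptions 1 and 2, at almost every truth, knowledge of the parameter does not suffice to track the posterior along the whole data sequence. The smallest possible limiting error is exactly one bit. Prediction at a fixed large sample size can succeed, but only in the presence of silent alternatives. We have not found a condition that is both necessary and sufficient for this, and we do not claim that the rate in (4) is optimal.

## 6 SUPPLEMENTARY MATERIALS (APPENDIX)

### REVISITING DOOB'S THEOREM

We use the Jankov–von Neumann selection theorem in the following form [Kechris, 1995, theorems 18.1 and 21.10]. If $R\subset U\times V$ is Borel, with $U,V$ standard Borel, then its projection on $U$ is universally measurable. Given a probability measure on $U$, there is a Borel subset of the projection, of the same measure, and a Borel map $g$ on that subset with $(u,g(u))\in R$.

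In theorems 1 and 4 we may assume identifiability. Indeed, push the prior forward under $\theta\mapsto\sqrt{f(\cdot;\theta)}\in L_2$, and select one parameter for almost every image point. This gives an identifiable submodel. Posteriors push forward to posteriors, and $f$-divergences can only decrease. Assumption 2 now says that $\pi$ has no atoms, and $\Theta$ is separable in the Hellinger metric.

Let $\mathbb P$ be the joint law of $\theta\sim\pi$ and the data, and let $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Doob's theorem states that, in an identifiable model on standard Borel spaces, $\theta$ is $\mathbb P$-a.s. equal to an $\mathcal F_\infty$-measurable variable; see Ghosal and van der Vaart [2017, section 6.2]. Hence
$$\pi_n(A)\to\mathbf 1_A(\theta)\quad\mathbb P\text{-a.s., for every Borel }A.\tag{5}$$
Applying (5) to a countable Hellinger base shows that almost every $\theta_0$ is *consistent*. By this we mean that, $\mathrm{pr}_{\theta_0}$-a.s., Bayes' formula is always defined and every Hellinger neighborhood of $\theta_0$ has posterior mass tending to one. At such a point, lemma 2 with $p=\pi_n$ and $m=1$ gives
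$$E_{\theta_0}\big[d_{TV}(\pi_{n+1},\pi_n)\mid\mathcal F_n\big]\to0\quad\text{a.s.}\tag{6}$$

### PROOF OF THEOREM 1

*Step 1: selecting approximators.* Fix $r<\infty$. The event that $D(q_n\|\pi_n)\le r$ for all large $n$ is invariant under finite permutations of the data. By the Hewitt–Savage law, it has probability zero or one.

The pairs $(\theta,(q_n))$ for which it has $\mathrm{pr}_\theta$-probability one form a Borel set. Here $D$ is Borel because it is the supremum of its values on finite partitions from a countable generating algebra. Let $T_r$ be the projection of this set on $\Theta$. To prove (3), it suffices to show that $\pi(T_r)=0$ for every rational $r<r_D$.

Suppose that $\pi(T_r)>0$. The selection theorem gives a Borel set $S$ of consistent points, with $\pi(S)>0$, and Borel maps $\theta\mapsto q_n^\theta$ on $S$ such that $D(q_n^\theta\|\pi_n)\le r$ eventually, $\mathrm{pr}_\theta$-a.s. Steps 2 and 3 hold for any finite $r$ and any $\eta\in(0,1)$.

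*Step 2: compatible parameters.* Given $X_1,\dots,X_n$, let $\pi_{n+1}^y$ be the posterior after one further observation $y$. Let $A_n$ consist of those $\vartheta\in S$ for which
$$D(q_n^\vartheta\|\pi_n)\le r\quad\text{and}\quad P_\vartheta\big\{y:\ D(q_{n+1}^\vartheta\|\pi_{n+1}^y)\le r,\ d_{TV}(\pi_{n+1}^y,\pi_n)\le\eta\big\}>0.$$
Membership is jointly measurable in $\vartheta,X_1,\dots,X_n$, and
$$\vartheta\in A_n\quad\Longrightarrow\quad\pi_n\in\mathcal N(q_n^\vartheta)\cap\mathcal N(q_{n+1}^\vartheta).\tag{7}$$

Fix $\theta\in S$. Lévy's zero-one law, applied to the events $\{D(q_k^\theta\|\pi_k)\le r\text{ for all }k\ge M\}$, shows that
$$\mathrm{pr}_\theta\big(D(q_{n+1}^\theta\|\pi_{n+1})\le r\mid\mathcal F_n\big)\to1\quad\text{a.s.}$$
Together with (6), this gives $\theta\in A_n$ for all large $n$, almost surely.

Thus $H=\{\theta\in A_n\text{ for all }n\ge M\}$ has positive $\mathbb P$-probability for some $M$. By Doob's theorem, $H$ belongs to $\mathcal F_\infty$ up to a null set. For $n\ge M$,
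$$\pi_n(A_n)=\mathbb P(\theta\in A_n\mid\mathcal F_n)\ge\mathbb P(H\mid\mathcal F_n)\to\mathbf 1_H\quad\text{a.s.}$$
Consequently, for some $N$, the event
$$G=\{\theta\in A_n\text{ and }\pi_n(A_n)\ge1-\eta\text{ for all }n\ge N\}$$
has positive probability.

*Step 3: two continuations.* Draw $X_1,\dots,X_N$ from their marginal law. Given these, draw two independent copies of $(\theta,X_{N+1},X_{N+2},\dots)$, and mark the second by primes. Each full copy has law $\mathbb P$. Both satisfy $G$ with probability
$$\mathbb E\big[\mathbb P(G\mid\mathcal F_N)^2\big]\ge\mathbb P(G)^2>0.$$
Since $\pi_N$ has no atoms, $\theta\ne\theta'$ almost surely. Apply (5) to a countable algebra that separates points. We obtain a realization in which both copies satisfy $G$ and, for some Borel set $F$,
$$\pi_n(F)\to0,\qquad\pi_n'(F)\to1.\tag{8}$$
Fix this realization.

*Step 4: the posteriors stay linked.* Let $r<r_D$, and take $\eta$ from lemma 1. We claim that $A_n\cap A_n'\ne\emptyset$ for all $n\ge N$. This holds at $N$, because $A_N=A_N'$ contains $\theta$.

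For every $n\ge N$ we have $\theta\in A_n\cap A_{n+1}$, so (7) links $\pi_n$ and $\pi_{n+1}$ through $q_{n+1}^\theta$. The same is true of the second copy. Lemma 1 gives
$$\pi_n(A_{n+1})>\tfrac12,\qquad\pi_n'(A_{n+1}')>\tfrac12.\tag{9}$$

Assume the claim at $n$. Then $\pi_n$ and $\pi_n'$ are linked, so $\pi_n(A_n')>1/2$. By (9), there is $\vartheta\in A_{n+1}\cap A_n'$. By (7), $\pi_{n+1}$ and $\pi_n'$ are linked through $q_{n+1}^\vartheta$, so $\pi_n'(A_{n+1})>1/2$. By (9) again, $A_{n+1}\cap A_{n+1}'\ne\emptyset$. This proves the claim.

Hence $\pi_n$ and $\pi_n'$ are linked for every $n\ge N$. Lemma 1 with $A=F$ now contradicts (8), and (3) follows.

*Step 5: bounded likelihood ratios.* Let $D=KL$, and suppose that $\pi(T_r)>0$ for some integer $r$. Run steps 2 and 3 with $\eta<e^{-2r}/(4C)$. Let $o_n=1-d_{TV}(\pi_n,\pi_n')$, the mass of $\pi_n\wedge\pi_n'$. Since $\pi_{n+1}\ge\pi_n/C$ in both copies, we have $o_{n+1}\ge o_n/C$.

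If $A_n\cap A_n'=\emptyset$, then $o_n\le\pi_n(A_n^c)+\pi_n'(A_n)\le2\eta$. If instead $\vartheta\in A_n\cap A_n'$, Jensen's inequality gives
$$-2\log\int\sqrt{d\pi_n\,d\pi_n'}\le KL(q_n^\vartheta\|\pi_n)+KL(q_n^\vartheta\|\pi_n')\le2r,$$
and then $o_n\ge\frac12\big(\int\sqrt{d\pi_n\,d\pi_n'}\big)^2\ge e^{-2r}/2$.

We have $o_N=1$, and by the choice of $\eta$ the sequence cannot pass from the second range to the first in one step. So $o_n\ge e^{-2r}/2$ for all $n\ge N$, which contradicts (8). ∎

### PROOF OF THEOREM 2

Let $J$ be a positive integer with $\mathrm{pr}(J\ge j)=(j!)^{-4}$, whatever the value of $\theta$. One observation is the half-open dyadic interval of length $2^{-J}$ containing $\theta$. The model is identifiable. The posterior is uniform on the shortest interval observed, whose depth $J_n$ is the maximum of $n$ copies of $J$.

We use the tendency of light-tailed discrete maxima to concentrate on two values [Anderson, 1970]. With $n_j=j^2(j!)^4$,
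$$\mathrm{pr}(J_{n_j}<j)\le e^{-j^2},\qquad\mathrm{pr}(J_{n_j}>j)\le\frac{j^2}{(j+1)^4}.$$
By the Borel–Cantelli lemma, $J_{n_j}=j$ for all large $j$, almost surely. For such $j$, monotonicity gives $J_n\in\{j-1,j\}$ whenever $n_{j-1}\le n<n_j$.

For $n$ in this range, let $U$ be uniform on the dyadic interval of depth $j$ containing $\theta_0$. Let $U'$ be uniform on the other half of its parent interval. Put $q_n=aU+(1-a)U'$, where $a$ attains (2). Eventually $\pi_n$ equals $(U+U')/2$ or $U$, so $D(q_n\|\pi_n)$ equals $D(a\|\frac12)$ or $D(a\|1)$. ∎

### PROOF OF THEOREM 3

*The model.* Start from $[0,1)$. At stage $j\ge1$, split every current interval into two half-open pieces with lengths in the ratio $1:j$. Put $\omega_j(\theta)=1$ if $\theta$ lies in the first piece, and $\omega_j(\theta)=0$ otherwise. The intervals at stage $j$ have length at most $1/(j+1)$, so the digits determine $\theta$. Under the uniform prior they are independent, with odds $1/j$ of being one.

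Set
$$c=\frac1{3\alpha},\qquad\lambda_j=e^{-c\log^2j},\qquad a_j=(j+1)^{-2}.$$
One observation is a sequence $(Y_j)$ of independent Poisson variables. The mean of $Y_j$ is $\lambda_j$ if $\omega_j=0$, and $a_j\lambda_j$ if $\omega_j=1$.

Since $\sum\lambda_j<\infty$, every $P_\theta$ has as its support the countable set of finitely supported sequences. Every log-likelihood ratio is bounded in absolute value by $\sum_j\lambda_j+\sum_jY_j\log(1/a_j)$, whose second moment is uniformly bounded. This proves part 1.

*One digit.* Put $t_j=n\lambda_j$, and let $N_j$ be the total count in coordinate $j$. Under the posterior the digits are independent, with odds
$$O_j=j^{-1}e^{(1-a_j)t_j}a_j^{N_j}.$$
We consider three deterministic Bernoulli approximations to the $j$-th factor.

(a) Use the point mass at the true digit. The divergence is $\log(1+O_j)$ for a true zero and $\log(1+O_j^{-1})$ for a true one. The two possible laws of $N_j$ have Hellinger affinity $\exp\{-t_j(1-\sqrt{a_j})^2/2\}\le e^{-t_j/8}$. Since $\log(1+x)\le\sqrt x$, the expected divergence is at most $\sqrt j\,e^{-t_j/8}$ in both cases. For a true zero it is also at most $EO_j=1/j$.

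(b) For a true zero, use the prior. The divergence is
$$\log\frac{1+O_j}{1+1/j}-\frac{\log(jO_j)}{j+1}.$$
The first term has nonpositive mean, by Jensen's inequality. The expected divergence is therefore at most $t_j\log(1/a_j)/j$.

(c) For a true one, use the odds $j^{-1}e^{(1-a_j)t_j}$. The divergence between two Bernoulli laws is at most the absolute difference of their log odds, here $N_j\log(1/a_j)$. Its mean is $a_jt_j\log(1/a_j)$.

Choose the applicable option with the smallest expected divergence $\Delta_j$. Whatever the true digit,
$$\Delta_j\le\min\Big\{\sqrt j\,e^{-t_j/8},\ \ \max\Big(\frac1j,\frac{2t_j\log(j+1)}{j^2}\Big),\ \ \frac{2t_j\log(j+1)}j\Big\}.\tag{10}$$
Let $q_n^{\theta_0}$ be the product of the chosen factors, so that $E_{\theta_0}KL(q_n^{\theta_0}\|\pi_n)=\sum_j\Delta_j$. This sum is finite by (10). Hence the product is absolutely continuous with respect to the prior, and defines a density on $[0,1)$.

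*Summation.* Let $s=\sqrt{(\log n)/c}$ and $w=2\log s/(cs)$, so that $t_j=\exp\{c(s^2-\log^2j)\}$. For large $n$, we use the three bounds in (10) on three ranges.

If $\log j\le s-w$, then $t_j\ge e^{csw}=s^2$. These indices contribute at most $e^{3s/2-s^2/8}$.

If $|\log j-s|<w$, then $t_j\le e^{2csw}=s^4$, and so $\Delta_j\le1/j$. These indices contribute at most $2w+e^{w-s}$.

If $\log j\ge s+w$, then $\Delta_j\le4ne^{-c\log^2j}(\log j)/j$, which decreases in $j$. Comparison with an integral bounds their contribution by
$$(4+2/c)\,ne^{-c(s+w)^2}\le(4+2/c)s^{-4}.$$
The total is $O(\log s/s)$, uniformly in $\theta_0$. This proves (4).

*Contraction.* Let $J=\lfloor e^{s-w}\rfloor$, and let $I$ be the interval at stage $J$ containing $\theta_0$. The posterior probability of a wrong $j$-th digit is at most the divergence in (a). Hence $E_{\theta_0}\pi_n(I^c)\le e^{3s/2-s^2/8}\to0$.

The length of $I$ is at most $\exp\{-\sum_{j\le J}\omega_j(\theta_0)\log(j+1)\}$. Kolmogorov's strong law applies with normalization $\log^2J$, because $\sum_{j\ge2}(j\log^2j)^{-1}<\infty$. It shows that the sum in the exponent is $(\frac12+o(1))\log^2J$ for almost every $\theta_0$. The length is therefore at most $n^{-3\alpha/2+o(1)}$, which proves part 2. ∎

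### PROOF OF THEOREM 4

Let $q_n^\theta=E_\theta\pi_n$ be the mean posterior, and define
$$e_n(\theta)=E_\theta d_{TV}(\pi_n,q_n^\theta),\qquad u_n(\theta)=\int d_{TV}(P_\theta^n,P_\vartheta^n)\,q_n^\theta(d\vartheta).$$
For every non-random $q$, convexity and the triangle inequality give $e_n(\theta)\le2E_\theta d_{TV}(\pi_n,q)$. It therefore suffices to consider the Borel set $S=\{\theta:e_n(\theta)\to0\}$. Since $\pi$ has no atoms, the theorem follows from the next three steps.

*Step 1: $\liminf u_n(\theta)=0$ for almost every $\theta\in S$.*

Consider the law
$$\Lambda(d\theta,d\vartheta,dx)=\pi(d\theta)P_\theta^n(dx)\pi_n(d\vartheta\mid x).$$
Given $x$, the variables $\theta$ and $\vartheta$ are independent posterior draws. So $\Lambda$ is symmetric in them, as is its marginal $\rho(d\theta,d\vartheta)=\pi(d\theta)q_n^\theta(d\vartheta)$.

On $\{\theta\in S\}$, the $L_1$ distance from $\Lambda$ to $\rho(d\theta,d\vartheta)P_\theta^n(dx)$ equals $2\int_Se_n\,d\pi$. By symmetry, the same is true on $\{\vartheta\in S\}$ for $\rho(d\theta,d\vartheta)P_\vartheta^n(dx)$. The triangle inequality on $S\times S$ gives
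$$\int_Su_n\,d\pi\le2\int_Se_n\,d\pi+\rho(S\times S^c).$$
The first term tends to zero by bounded convergence. The second equals $\mathbb E[\pi_n(S)\pi_n(S^c)]$, which tends to zero by (5). Fatou's lemma completes the step.

*Step 2: $u_n(\theta)\to0$ for at most countably many $\theta$.*

Otherwise, for some $N\ge1$, uncountably many points satisfy $u_n\le10^{-3}$ for all $n\ge N$. By separability, two of them have $0<\beta(\theta,\theta')<1/N$. Put $n=\lceil1/\beta(\theta,\theta')\rceil$ and $\tau=d_{TV}(P_\theta^n,P_{\theta'}^n)$. For every sample,
$$\int\big\{d_{TV}(P_\theta^n,P_\vartheta^n)+d_{TV}(P_{\theta'}^n,P_\vartheta^n)\big\}\,\pi_n(d\vartheta)\ge\tau.$$
Integrate against $P_\theta^n\wedge P_{\theta'}^n$, and use (1) with $1\le n\beta\le2$. This gives the contradiction
$$u_n(\theta)+u_n(\theta')\ge\tau(1-\tau)\ge\tfrac12(1-e^{-1})e^{-4}>2\cdot10^{-3}.$$

*Step 3: if $\theta_0\in S$ is consistent, has no silent alternatives and satisfies $\liminf u_n(\theta_0)=0$, then $u_n(\theta_0)\to0$.*

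Suppress $\theta_0$ from the notation. Put $B(t)=\{\theta:\beta(\theta,\theta_0)\le t\}$ and $v(t)=\pi(B(t))$. Fix $0<\epsilon\le10^{-3}$, and take $\kappa$ from lemma 3. Choose an integer $K$ so large that, with $\epsilon'=\epsilon/K$, every random variable $\xi\ge-1$ with $E|\xi|\le2\sqrt{2\epsilon'}$ satisfies
$$\mathrm{pr}\big(|\log(1+\xi)|>\kappa/2\big)\le\kappa/2.\tag{11}$$

Let $w_n=q_n(B(\epsilon'/n))$ and $\mathcal G=\{n:w_n\ge1/2\}$. By (1), $u_n\ge(1-e^{-\epsilon'})(1-w_n)$, so $\limsup w_n=1$. We claim that, as $n\to\infty$ within $\mathcal G$,
$$q_n(B(\epsilon/n))\to1,\tag{12}$$
$$\Big|w_n-\frac{v(\epsilon'/n)}{v(\epsilon/n)}\Big|\le0.1\quad\text{eventually},\tag{13}$$
$$\frac{v(K\epsilon/n)}{v(\epsilon/n)}\to1.\tag{14}$$

To prove (12), let $g_n=dq_n/d\pi$. Then
$$\int E\Big|\frac{e^{L_n(\theta)}}{Z_ng_n(\theta)}-1\Big|\,q_n(d\theta)\le2e_n\to0.$$
By Markov's inequality, $L_n(\theta)-\log Z_n-\log g_n(\theta)\to0$ in probability, uniformly over $\theta$ outside a non-random set of $q_n$-measure $o(1)$.

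With $B'=B(\epsilon'/n)$, write
$$Z_n\pi_n(B')=\int_{B'}e^{L_n}d\pi=\pi(B')(1+\xi_n).$$
Lemma 2 and (1) give $E|\xi_n|\le2\sqrt{2\epsilon'}$. Also $\pi_n(B')/w_n\to1$ in probability, because $w_n\ge1/2$ and $e_n\to0$. Thus, uniformly outside the exceptional set,
$$L_n(\theta)-\log\frac{g_n(\theta)\pi(B')}{w_n}=\log(1+\xi_n)+o_p(1).$$
For large $n$, (11) shows that each such $L_n(\theta)$ lies within $\kappa$ of a constant with probability greater than $1-\kappa$. By lemma 3, no such $\theta$ belongs to $B(\kappa)\setminus B(\epsilon/n)$. Consistency gives $q_n(B(\kappa))\to1$, and (12) follows.

To prove (13), put $B=B(\epsilon/n)$ and apply lemma 2 to $\pi(\cdot\mid B)$. This gives
$$d_{TV}\big(q_n,\pi(\cdot\mid B)\big)\le q_n(B^c)+2\sqrt{2\epsilon}.$$
Since $2\sqrt{2\epsilon}<0.09$, (13) follows from (12).

To prove (14), put $R=B(K\epsilon/n)\setminus B$. We may assume that $\pi(R)>0$. Let $W_n=\pi(R)^{-1}\int_Re^{L_n}d\pi$. By (12) and Markov's inequality,
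$$W_n\frac{\pi(R)}{\pi(B)}=\frac{\pi_n(R)}{\pi_n(B)}\cdot\frac{\int_Be^{L_n}d\pi}{\pi(B)}=o_p(1)\,O_p(1).$$
On the other hand, $EW_n\le1$, so $\sqrt{W_n}$ is uniformly integrable. Jensen's inequality gives
$$E\sqrt{W_n}\ge\pi(R)^{-1}\int_Re^{-n\beta(\theta,\theta_0)}\pi(d\theta)\ge e^{-K\epsilon}.$$
So no subsequence of $W_n$ tends to zero in probability. It follows that $\pi(R)/\pi(B)\to0$, which is (14).

We now show that $\mathcal G$ contains all large integers. Suppose not. Since $\limsup w_n=1$, there are pairs $k\le n$, with $k\to\infty$, such that
$$k-1\notin\mathcal G,\qquad\{k,\dots,n\}\subset\mathcal G,\qquad w_n\ge0.9.$$
By (6), $d_{TV}(q_k,q_{k-1})\to0$, so $w_k\le w_{k-1}+o(1)\le\frac12+o(1)$. Then (13) gives
$$\frac{v(\epsilon'/k)}{v(\epsilon/k)}\le0.6+o(1).\tag{15}$$
If $n\ge Kk$, then $Kk\in\mathcal G$, and (14) at $Kk$ shows that this ratio is $1-o(1)$. If $n<Kk$, the ratio is at least $v(\epsilon'/n)/v(K\epsilon/n)$, which is at least $0.8-o(1)$ by (13) and (14) at $n$. Both cases contradict (15).

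Thus (12) holds along all integers, and (1) gives $\limsup u_n\le\sqrt{2\epsilon}$. Letting $\epsilon\to0$ completes the proof. ∎

### PROOF OF COROLLARY 1

Suppose that $L_{n_k}(\theta_k,\theta_0)\to-1$ in probability. The variables $e^{L_{n_k}/2}$ are bounded in $L_2$, so their means $e^{-n_k\beta(\theta_k,\theta_0)}$ converge to $e^{-1/2}$. The contiguity hypothesis therefore applies. By Le Cam's first lemma [van der Vaart, 1998, lemma 6.4], every weak limit of the likelihood ratio then has mean one. Here the limit is $e^{-1}$, a contradiction. The result follows from theorem 4 and Pinsker's inequality. ∎

### PROOF OF LEMMA 1

Suppose that the statement fails for $\eta=1/k$, for every $k\ge2$. Apply data processing to the indicator of the offending set. We obtain $a_k,b_k,b_k'\in[0,1]$ with
$$b_k\le\tfrac12+\tfrac1k,\qquad b_k'\ge1-\tfrac2k,\qquad D(a_k\|b_k)\le r,\qquad D(a_k\|b_k')\le r.$$
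Compactness and lower semicontinuity give $a$ and $b\le1/2$ with $D(a\|b)\le r$ and $D(a\|1)\le r$. Convexity gives $D(a\|\frac12)\le r$. Hence $r_D\le r$, a contradiction. ∎

### PROOF OF LEMMA 2

Put $\ell=e^{L_m}$ and $Z=\int\ell\,dp$. If $0<Z<\infty$, then
$$2d_{TV}(p^{(m)},p)=\int|\ell/Z-1|\,dp\le|1-Z|+\int|\ell-1|\,dp\le2\int|\ell-1|\,dp.$$
Otherwise $\int|\ell-1|\,dp\ge1$, and the resulting bound is trivial. For the second inequality, use $E_{\theta_0}|\ell(\theta)-1|\le2d_{TV}(P_\theta^m,P_{\theta_0}^m)$ and Fubini's theorem. ∎

### PROOF OF LEMMA 3

If the statement fails for some $\epsilon$, there are $\theta_k,n_k,c_k$ such that $\beta_k=\beta(\theta_k,\theta_0)$ satisfies $\epsilon/n_k<\beta_k\le1/k$, and
$$\mathrm{pr}_{\theta_0}\big(|L_{n_k}(\theta_k,\theta_0)-c_k|\le1/k\big)>1-1/k.$$
Let $m\le n_k$. Conditioning on the last $n_k-m$ observations shows that $L_m(\theta_k,\theta_0)$ also lies within $1/k$ of some constant with probability greater than $1-1/k$.

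Take $m_k=\lceil1/(2\beta_k)\rceil$, which tends to infinity. The ratio $m_k/n_k$ is bounded, so $m_k$ observations split into a bounded number of blocks of length at most $n_k$. Hence $L_{m_k}(\theta_k,\theta_0)-c_k'\to0$ in probability, for some constants $c_k'$.

The variables $e^{L_{m_k}/2}$ are bounded in $L_2$, and their means are $e^{-m_k\beta_k}\to e^{-1/2}$. Uniform integrability forces $c_k'\to-1$. So $\theta_0$ has silent alternatives, a contradiction. ∎

## References

P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics*, 48, 2020.

C. W. Anderson. Extreme value theory for a class of discrete distributions with applications to some stochastic processes. *Journal of Applied Probability*, 7, 1970.

T. Campbell. General bounds on the quality of Bayesian coresets. arXiv:2405.11780, 2024.

J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS, 1949.

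S. Ghosal, J. K. Ghosh and T. Samanta. On convergence of posterior distributions. *Annals of Statistics*, 23, 1995.

S. Ghosal and A. W. van der Vaart. *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press, 2017.

B. S. Guha, A. Bhattacharya and D. Pati. Statistical guarantees and algorithmic convergence issues of variational boosting. arXiv:2010.09540, 2020.

D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25, 1997.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Annals of Statistics*, 52, 2024.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.

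F. Liese and I. Vajda. On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory*, 52, 2006.

D. Pati, A. Bhattacharya and Y. Yang. On statistical optimality of variational Bayes. In *AISTATS*, 2018.

G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. In *COLT*, 2019.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

Y. Wang and D. M. Blei. Frequentist consistency of variational Bayes. *Journal of the American Statistical Association*, 114, 2019.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

F. Zhang and C. Gao. Convergence rates of variational posterior distributions. *Annals of Statistics*, 48, 2020.
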